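# Sharp Query Exponents for Cardinality-Aware Pareto Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective optimizer is often asked for only $M$ solutions of large hypervolume. Experiments suggest that this is easier than approximating the Pareto front, but it has not been known by how much. We determine the exponent. For fixed $M$, a fixed number $K$ of objectives, and an arbitrary feasible set, the number of single-objective optimizations necessary and sufficient for regret $\epsilon$ is, up to one logarithm,
$$\epsilon^{-(k-1)/2},\qquad k=\min\{K,\,2^{M-1}\}.$$
Approximating the front takes $\Omega(\epsilon^{-(K-1)})$. A cardinality constraint therefore always halves the exponent, and it caps the exponent at a value independent of the number of objectives. The cap arises because each member of an optimal set interacts with the others through at most $2^{M-1}$ products of objectives. For concave objectives, the same exponent is achievable in black-box function evaluations, and it is optimal whenever $M\le K$. For two objectives, we also obtain the joint rate $\tilde\Theta(\sqrt{M/\epsilon})$.

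## 1 Introduction

The usual output of multi-objective optimization is an approximation of the Pareto front. When only a few solutions will be built or inspected, most of that approximation is discarded. Wang, Branke and Poloczek (2026) formalized the remaining task as Cardinality-Aware Pareto Selection (CAPS): find $M$ solutions of maximal hypervolume. In their experiments, Bayesian optimization that uses $M$ during the search beats front approximation followed by post-hoc selection, and the advantage tends to shrink as $M$ grows.

Their regret bound does not explain either observation. It controls the regret by the accumulated uncertainty of the surrogate models, and it involves no comparison with front approximation. It is also not obvious that CAPS should be easier. The value of a solution depends on its $M-1$ companions, which are unknown, so any part of the front might be needed.

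In this paper, we measure the saving. Our main cost is the number of scalarized single-objective problems that must be solved. This isolates the difficulty caused by having several objectives, and it needs no assumption on the shape of the front. For concave objectives we count function evaluations directly.

Our contributions are threefold. First, we show that every contributing member of an optimal $M$-set is Pareto optimal for a problem with at most $2^{M-1}$ objectives, however large $K$ is. Second, we give algorithms with exponent $(k-1)/2$, one for arbitrary problems and one for concave problems. Third, we prove matching lower bounds. In the scalarization model they hold for all $K,M\ge2$, against randomized adaptive algorithms using any scalarizations. For example, choosing two solutions among ten objectives has exponent $1/2$, while the front has exponent $9$.

Section 2 discusses earlier work, and Section 3 defines the cost models. Section 4 presents the algorithms, Section 5 the lower bounds, and Section 6 concludes. Pseudocode and complete proofs are in the appendices.

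## 2 Literature Review

Fixed-size recommendations appear in Bayesian optimization in knee finding for $M=1$ (Heidari et al., 2022), in the hypervolume knowledge gradient (Daulton et al., 2023), and in the REHVI and CHO-UCB acquisitions of Wang et al. (2026). Our first algorithm builds on the replacement gain used by REHVI.

With access to a single-objective solver, two kinds of guarantee were available. Greedy selection uses $M$ calls and attains a fraction $1-1/e$ of the optimum (Nemhauser et al., 1978; see Paquete et al., 2020, for hypervolume scalarizations). Arbitrary accuracy is obtained by approximating the whole front, using a grid (Papadimitriou and Yannakakis, 2000) or random scalarizations (Zhang, 2024), and then selecting a subset. Zhang gives linear objectives on which any $N$ points miss the hypervolume of the front by $\Omega(N^{-1/(K-1)})$. The second route therefore costs $\Omega(\epsilon^{-(K-1)})$. Selection from an explicit list is NP-hard for $K=3$ and has an approximation scheme for each fixed $K$ (Bringmann et al., 2017). We know of no earlier bound for CAPS with accuracy exponent below $K-1$ on general fronts.

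Several of our tools have precedents. The exponent $(K-1)/2$ is classical for convex approximation (Dudley, 1974), directional kernels (Agarwal et al., 2004), and regret-minimizing sets for linear utilities (Agarwal et al., 2017). We adapt Dudley's device of displacing points along their normals to nonconvex fronts. Refining where the current error is largest follows sandwich algorithms (Rote, 1992), and replacing the members of an optimum one at a time is standard for composable coresets (Indyk et al., 2014). Exponents governed by a rank occur in low-rank nonconvex optimization (Mittal and Schulz, 2013). Our lower bound hides a matching pair, as in set-disjointness arguments for allocation problems (Nisan and Segal, 2006). The new ingredients are the merging inequality, which bounds the rank for hypervolume, and the configurations showing that this bound is attained.

## 3 Problem Statement

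We maximize $\mathbf f:\mathcal X\to[0,1]^K$, where $Y=\mathbf f(\mathcal X)$ is compact and the reference point is the origin. Bounded objectives can be put in this form by clamping and rescaling. For finite $A$, let $\mathrm{HV}(A)$ be the volume of $\bigcup_{a\in A}[0,a]$. The *regret* of a set $A\subseteq Y$ with $|A|\le M$ is
$$\max_{A'\subseteq Y,\ |A'|\le M}\mathrm{HV}(A')-\mathrm{HV}(A).$$
The case $M=1$ is the single problem of maximizing $\prod_i f_i$. We therefore assume $K,M\ge2$ and $0<\epsilon<1$, and we write $k=\min\{K,2^{M-1}\}$.

A *scalarization query* submits a continuous nondecreasing function $s:[0,1]^K\to\mathbb R$ and receives some maximizer of $s$ over $Y$. The algorithm outputs at most $M$ of the points received. Let $Q(K,M,\epsilon)$ be the least number of queries with which a randomized algorithm attains regret at most $\epsilon$ with probability at least $2/3$, for every $Y$ and however ties are broken.

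A problem is *concave* if $\mathcal X\subset\mathbb R^d$ is a known convex body and each $f_i$ is continuous and concave. An *evaluation* reveals $\mathbf f(x)$ at a chosen $x$. In this model the output may be any $M$ solutions.

Throughout, $Z$ is a tuple of $M-1$ points of $[0,1]^K$, and
$$I_Z(y)=\mathrm{HV}(Z\cup\{y\})-\mathrm{HV}(Z).$$
Vector inequalities, minima and positive parts are coordinatewise. Unlabelled norms are Euclidean.

## 4 Proposed Approach

Both algorithms build an archive that holds a nearly best addition to every possible set of companions.

**Definition 4.1.** A set $\mathcal A\subseteq Y$ is *$\eta$-complete* if, for every $Z$ and every $y\in Y$, some $a\in\mathcal A\cup\{0\}$ satisfies $I_Z(a)\ge I_Z(y)-\eta$.

Replace the members of an optimal set, one at a time, by points of $\mathcal A\cup\{0\}$. Each step loses at most $\eta$, so the best subset of $\mathcal A$ with at most $M$ points has regret at most $M\eta$. Since $Z$ may contain zeros, the same archive serves every smaller cardinality.

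### 4.1 Merging Objectives

Given $y$ and $Z=(z_1,\dots,z_{M-1})$, place objectives $i$ and $i'$ in the same *block* when
$$\{l:z_{l,i}\ge y_i\}=\{l:z_{l,i'}\ge y_{i'}\}.$$
There are at most $k$ blocks. For any $y'$, let $p(y')$ be the vector of *merged objectives* $p_G(y')=\prod_{i\in G}y'_i$, indexed by the blocks $G$.

**Lemma 4.2 (Merging inequality).** *There is a vector $w$, depending on $y$ and $Z$, with $I_Z(y)\le w_G\le1$ for all $G$, such that for every $y'\in[0,1]^K$ and $v=p(y')-p(y)$,*
$$I_Z(y')\ \ge\ I_Z(y)+w\cdot v-\|v^+\|_1\|v^-\|_1\ \ge\ I_Z(y)+w\cdot v-\tfrac k4\|v\|^2 .$$

The point $y'$ need not be close to $y$, and it may compare with $Z$ in a completely different way. Only its merged objectives enter the bound. The proof is in Appendix B.1.

**Theorem 4.3 (Objective reduction).** *Let $y$ belong to an optimal CAPS-set, and suppose that removing $y$ lowers the hypervolume. Then, for some partition of the objectives into at most $2^{M-1}$ blocks, $y$ is Pareto optimal for the merged objectives.*

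*Proof.* Let $Z$ consist of the other members. Then $w>0$ in Lemma 4.2, so any $y'\in Y$ with $v\ge0$ and $v\ne0$ would improve the set. ∎

The lemma accounts for both savings. Merging reduces the dimension of the front to $k-1$. The quadratic remainder lets us cover it at resolution $\sqrt\epsilon$ instead of $\epsilon$.

### 4.2 Worst-case Replacement Search (WRS)

Given the current archive $\mathcal A$, WRS queries
$$s(y)=\max_Z\Big\{I_Z(y)-\max_{a\in\mathcal A\cup\{0\}}I_Z(a)\Big\}.\tag{1}$$
This is the largest gain that $y$ could offer over the archive, whatever its companions turn out to be. WRS adds the answer to $\mathcal A$ and stops once its value is at most $\eta=\epsilon/(2M)$. It never has to guess the partition, which appears only in the analysis.

**Theorem 4.4 (Query complexity of WRS).** *On every problem, WRS attains regret at most $\epsilon$ with at most*
$$1+2k^{K+1}(5k)^{k-1}\,\eta^{-(k-1)/2}\log_2\frac{2\sqrt k}{\eta}$$
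*queries. This remains true if each query is solved only to additive error $\eta^2/(4k)$.*

The proof (Appendix B.2) displaces each merged answer $p$ along its vector $w$. The displaced points are about $\sqrt\eta$ apart, and they lie near a bounded number of monotone hypersurfaces for each dyadic size of $w$.

### 4.3 Merged Target Search (MTS)

For concave problems, the queries can be made convex and fixed in advance. For each partition into $j\le k$ blocks, put $q_G(y)=p_G(y)^{1/K}$. Take an $h$-net of $\{c\in[0,2]^j:\max_Gc_G=2\}$, where $h^2=\epsilon/(3kK^2M)$. For each target $c$ in the net, MTS minimizes
$$x\mapsto\big\|(c-q(\mathbf f(x)))^+\big\|^2\tag{2}$$
to additive error $h^2$ and archives the result.

**Theorem 4.5 (Evaluation complexity of MTS).** *On every concave problem, MTS attains regret at most $\epsilon$ with at most*
$$C_K\,(M/\epsilon)^{(k-1)/2}\,\mathrm{poly}\big(d,\log(M/\epsilon)\big)$$
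*evaluations, where $C_K$ depends only on $K$.*

The proof is in Appendix B.3.

## 5 Lower Bounds

We now show that neither the square root nor the value $2^{M-1}$ can be improved.

**Theorem 5.1 (Scalarization queries).** *There is $c_k>0$, depending only on $k$, such that for all $\epsilon\le c_kM^{-1/(k-1)}$,*
$$Q(K,M,\epsilon)\ \ge\ c_k\sqrt M\,\epsilon^{-(k-1)/2}.$$

**Theorem 5.2 (Evaluations).** *Let $2\le M\le K$ and $d\ge Mk$. There are $c>0$ and a polytope $\mathcal X\subset\mathbb R^d$ with the following property. For all small $\epsilon$, any randomized algorithm that attains regret at most $\epsilon$ with probability $2/3$ on every concave problem over $\mathcal X$ needs at least $c\,\epsilon^{-(k-1)/2}$ evaluations.*

Both proofs construct a $(k-1)$-dimensional family of $M$-sets that are all exactly optimal. For Theorem 5.1, two members must move in step along this family, and we hide one matching pair of positions (Appendices B.4 and B.5). For Theorem 5.2, the family lies on a convex front that is curved enough to hide a bump (Appendix B.6).

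Together with Theorem 4.4, Theorem 5.1 determines the exponent for all fixed $K$ and $M$.

**Table 1.** Exponent of $1/\epsilon$ in the number of scalarization queries.

| | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M=5$ | Whole front |
|---|---|---|---|---|---|---|
| $K=2$ | 0 | 1/2 | 1/2 | 1/2 | 1/2 | 1 |
| $K=3$ | 0 | 1/2 | 1 | 1 | 1 | 2 |
| $K=5$ | 0 | 1/2 | 3/2 | 2 | 2 | 4 |
| $K=10$ | 0 | 1/2 | 3/2 | 7/2 | 9/2 | 9 |

For two objectives the bounds also agree in $M$. Uniformly over $2\le M\le c/\epsilon$,
$$c\sqrt{M/\epsilon}\ \le\ Q(2,M,\epsilon)\ \le\ C\sqrt{M/\epsilon}\,\log(M/\epsilon).$$
The saving over front approximation is thus a factor of about $(M\epsilon)^{-1/2}$. It shrinks with $M$, which is consistent with the trend reported by Wang et al. (2026).

**Methodological Caveats.** We compare with approximating the front to the same accuracy, which is what one archive must do to serve every $M$. On particular instances a coarser approximation may already contain a good subset. For concave problems, a front can also be described by convex combinations of $O(\epsilon^{-(K-1)/2})$ solutions (Dudley, 1974). Against that baseline, the constraint lowers the exponent precisely when $2^{M-1}<K$.

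**Limitations.** For nonconcave problems we count single-objective problems, each of which may need many evaluations. We do not count the computation of (1) or of the final subset, and we do not analyze REHVI or CHO-UCB. The prefactors are large, although exponential growth in $K$ is unavoidable even for $M=2$ (Remark B.3). For $k\ge3$, the dependence on $M$ remains between $\sqrt M$ and $M^{(k-1)/2}$. Theorem 5.2 does not cover $M>K$.

## 6 Conclusion

Selecting a fixed number of solutions is polynomially easier than approximating a Pareto front, and the exact exponent is $(\min\{K,2^{M-1}\}-1)/2$. Once there are $2^{M-1}$ objectives, further objectives no longer affect the rate of convergence. Two questions remain: the dependence on $M$ for three or more objectives, and whether Bayesian acquisition functions built on merged objectives can realize this saving in practice.

## A Algorithm Pseudocodes

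**Algorithm 1 (WRS).**
1. Set $\mathcal A=\emptyset$ and $\eta=\epsilon/(2M)$.
2. In round $t$, let $s_t$ be the function (1). Query it and receive $y_t$.
3. If $s_t(y_t)>\eta$, add $y_t$ to $\mathcal A$ and repeat step 2.
4. Return the best subset of $\mathcal A$ with at most $M$ points.

**Algorithm 2 (MTS).**
1. For each partition into at most $k$ blocks and each target in its net, minimize (2) to error $h^2$ and archive the result.
2. Return the best subset of the archive with at most $M$ points.

## B Proof

### B.1 The Merging Inequality

*Proof of Lemma 4.2.* Let $\chi(u)=0$ if $u\le z$ for some $z\in Z$, and $\chi(u)=1$ otherwise. Then $I_Z(y')=\int_{[0,y']}\chi$. For a block $G$, write $B_G=[0,y_G]$ and $B'_G=[0,y'_G]$. With the other coordinates $u_{-G}$ fixed,
$$\chi(u)\le\chi(y_G,u_{-G})\ \text{ if }u_G\in B_G,\qquad \chi(u)\ge\chi(y_G,u_{-G})\ \text{ if }u_G\notin B_G.\tag{3}$$
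The first inequality is monotonicity. For the second, suppose that $z\ge u$ and $u_G\notin B_G$. Then $z$ exceeds $y$ in one objective of $G$. By the definition of blocks, $z_G\ge y_G$, so $\chi(y_G,u_{-G})=0$.

Let $\nu_G$ and $\nu'_G$ be Lebesgue measure on $B_G$ and $B'_G$, and let $\delta_G$ be the unit mass at $y_G$. Define
$$w_G=\int\chi\,d(\delta_G\otimes\nu_{-G}).$$
By (3), $I_Z(y)\le p_G(y)w_G\le w_G\le1$.

Split the blocks into $P=\{G:v_G\ge0\}$ and $N=\{G:v_G<0\}$. For $G\in P$, put $\nu''_G=\nu_G+v_G\delta_G$. For $G\in N$, put $\nu''_G=\nu_G-\sigma_G$, where $\sigma_G$ is the uniform measure of mass $|v_G|$ on $B_G\setminus B'_G$. That set has volume at least $|v_G|$, so $0\le\sigma_G\le\nu_G$.

In both cases, $\nu'_G-\nu''_G$ has total mass zero. Its positive part lies outside $B_G$, and its negative part lies inside $B_G$. By (3), replacing $\nu'_G$ with $\nu''_G$, one block at a time, cannot increase the integral of $\chi$. Furthermore,
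$$\bigotimes_G\nu''_G\ \ge\ \Big(\nu_P+\sum_{G\in P}v_G\,\delta_G\otimes\nu_{P\setminus G}\Big)\otimes\Big(\nu_N-\sum_{H\in N}\sigma_H\otimes\nu_{N\setminus H}\Big).$$
Here we dropped nonnegative terms in the first factor, and applied $\prod(1-a_H)\ge1-\sum a_H$ to densities in the second.

Now integrate $\chi$. The leading term is $I_Z(y)$, and each $G\in P$ adds $v_Gw_G$. Each $H\in N$ subtracts at most $|v_H|w_H$, by (3). Each cross term subtracts at most $v_G|v_H|$. Finally, $\|v^+\|_1\|v^-\|_1\le\|v\|_1^2/4\le k\|v\|^2/4$. ∎

### B.2 Query Complexity of WRS

*Proof of Theorem 4.4.* Let $\delta=\eta^2/(4k)$ be the allowed error. When WRS stops, $\mathcal A$ is $(\eta+\delta)$-complete, so the regret is at most $2M\eta=\epsilon$. It remains to count the rounds with $s_t(y_t)>\eta$.

Let $Z_t$ attain the maximum in $s_t(y_t)$, and write $I_t=I_{Z_t}$. Then
$$I_t(y_t)>\eta,\qquad I_t(y_s)\le I_t(y_t)-\eta\quad(s<t),\qquad I_t(y)\le I_t(y_t)+\delta\quad(y\in Y).$$
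The last inequality holds because $I_t(y)-\max_aI_t(a)\le s_t(y)\le s_t(y_t)+\delta$.

Apply Lemma 4.2 to $(y_t,Z_t)$ to obtain a partition and a vector $w_t$ with $\eta<\|w_t\|\le\sqrt k$. Classify the rounds by their partition and by the interval $[\rho,2\rho)$, with $\rho=2^i\eta$, that contains $\|w_t\|$. There are at most $k^K\log_2(2\sqrt k/\eta)$ classes.

Fix one class, with $j\le k$ blocks, and write $p_t=p(y_t)$. Every $q\in[0,p_s]$ equals $p(y')$ for some $0\le y'\le y_s$. So for rounds $s,t$ in the class, Lemma 4.2 gives
$$w_t\cdot(q-p_t)\le\tfrac k4\|q-p_t\|^2+\delta\qquad(0\le q\le p_s),\tag{4}$$
$$w_t\cdot(p_s-p_t)\le\tfrac k4\|p_s-p_t\|^2-\eta\qquad(s<t).\tag{5}$$
Set
$$R=\rho/k,\qquad \tau_t=R/\|w_t\|\in\big(\tfrac1{2k},\tfrac1k\big],\qquad c_t=p_t+\tau_tw_t\in[0,2]^j,\qquad h=\tfrac{\sqrt\eta}{2k}.$$

**Separation.** Let $s<t$ and $v=p_t-p_s$. Use (5), and (4) with the roles of $s$ and $t$ exchanged, to get
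$$(c_t-c_s)\cdot v\ \ge\ \tfrac12\|v\|^2+\tfrac{\eta}{2k}-\tfrac\delta k\ \ge\ \tfrac12\|v\|^2+\tfrac\eta{4k}.$$
Hence $\|c_t-c_s\|\ge\sqrt{\eta/(2k)}$, and so $\|c_t-c_s\|_\infty>h$.

**No large dominance.** Suppose that $c_s\ge c_t+h\mathbf 1$ for two rounds of the class. Put $q=\min(p_s,c_t)$. Expanding the square and using (4) gives
$$\|c_t-q\|^2\ge R^2-2\delta/k=R^2-\eta^2/(2k^2).$$
On the other hand, $0\le c_t-q\le(\tau_sw_s-h\mathbf 1)^+$, so $\|c_t-q\|^2\le\max\{0,R^2-h^2\}$. This is a contradiction, because both $R^2$ and $h^2$ exceed $\eta^2/(2k^2)$.

**Counting.** Cover $[0,2]^j$ by a grid of cubes of side $h$, with at most $5k/\sqrt\eta$ cubes along each axis. Each cube holds at most one $c_t$. Each chain of cubes in direction $\mathbf 1$ has at most two occupied cubes. There are at most $j(5k/\sqrt\eta)^{j-1}$ chains. Multiplying by the number of classes and adding the final query gives the bound. ∎

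### B.3 Evaluation Complexity of MTS

We use the following known fact (Nemirovski and Yudin, 1983; Protasov, 1996). A continuous convex function from a known convex body in $\mathbb R^d$ to $[0,R]$ can be minimized to error $\delta$ using $\mathrm{poly}(d,\log(R/\delta))$ exact function values.

*Proof of Theorem 4.5.* Each $q_G$ is nondecreasing and concave, being a product of powers whose exponents sum to at most one. Thus (2) is convex, with values in $[0,4k]$. There are $O_K(h^{-(k-1)})$ targets, which gives the evaluation count. We show that the archive is $(\epsilon/M)$-complete.

Fix $Z$ and let $y$ maximize $I_Z$ over $Y$. We may assume $I_Z(y)>0$. Take the partition and $w$ from Lemma 4.2, and put $q=q(y)$ and $\tilde w_G=Kq_G^{K-1}w_G\in(0,K]$. The map $t\mapsto t^K$ is convex and $K$-Lipschitz on $[0,1]$. Therefore
$$I_Z(y')\ge I_Z(y)+\tilde w\cdot v-\tfrac{kK^2}4\|v\|^2,\qquad v=q(y')-q.\tag{6}$$

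The set $D=\bigcup_x[0,q(\mathbf f(x))]$ is convex. Each of its elements is $q(y')$ for some $y'$ weakly dominated by a point of $Y$. Applying (6) along segments from $q$, and using the maximality of $y$, gives $\tilde w\cdot(q'-q)\le0$ for all $q'\in D$.

Choose $\tau>0$ so that $q+\tau\tilde w$ has largest coordinate $2$. Then $1/\tau\le K\sqrt k$. Let $c$ be a target within $h$ of this point, and let $x$ be the archived solution for $c$. Put $q'=\min(c,q(\mathbf f(x)))\in D$ and $v=q'-q$. Since $\|c-q'\|^2\le\|c-q\|^2+h^2$,
$$\|v\|^2-2\tau\tilde w\cdot v\le h^2+2h\|v\|\le3h^2+\tfrac12\|v\|^2 .$$
Hence $\|v\|^2\le6h^2$ and $-\tilde w\cdot v\le\frac32K\sqrt k\,h^2$. By (6) and monotonicity, $I_Z(\mathbf f(x))\ge I_Z(y)-3kK^2h^2=I_Z(y)-\epsilon/M$. ∎

### B.4 A Family of Matched Configurations

**Lemma B.1.** *Let $K\ge2$ and $M_0=\lceil\log_2K\rceil+1$. There are a neighborhood $U$ of $0\in\mathbb R^{K-1}$, constants $F^0,c>0$, and smooth maps $y_1,\dots,y_{M_0}:U\to(0,1)^K$ with the following properties. No $y_l(0)$ is weakly dominated by another. For all $t_1,\dots,t_{M_0}\in U$,*
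$$\mathrm{HV}\big(\{y_l(t_l)\}_l\big)\le F^0-c\|t_1-t_2\|^2,$$
*and the hypervolume equals $F^0$ when all $t_l$ coincide.*

*Proof.* **Step 1: the base configuration.** Let $\mathcal I=\{3,\dots,M_0\}$. Since $2^{M_0-2}<K\le2^{M_0-1}$, we have $M_0-1\le\lceil K/2\rceil\le2^{M_0-2}$. List the subsets of $\mathcal I$ by increasing size, and let $\mathcal T$ consist of the first $\lceil K/2\rceil$. This family is closed under taking subsets and contains all singletons.

The matrix $E=(\mathbb 1[S\subseteq T])_{S,T\in\mathcal T}$ is unitriangular, and every vector $\theta$ satisfies $\theta_\emptyset=\sum_S(-1)^{|S|}(E\theta)_S$.

Create objectives $(T,a)$ and $(T,b)$ for each $T\in\mathcal T$, omitting $(\emptyset,b)$ when $K$ is odd. Choose $y^0_1,\dots,y^0_{M_0}\in(0,1)^K$ without ties, ranked from the top as follows:
$$(T,a):\ \ T,\ 1,\ 2,\ \mathcal I\setminus T;\qquad\qquad (T,b):\ \ T,\ 2,\ 1,\ \mathcal I\setminus T.$$
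No point is dominated. Near this configuration the hypervolume is a polynomial $F$, and all its first partial derivatives are positive.

Denote the coordinates of points $l=1,2$ by $a_{l,T}$ and $b_{l,T}$, with $b_{l,\emptyset}=1$ when $K$ is odd. For $S\in\mathcal T$, define
$$X_{l,S}=\prod_{T\supseteq S}a_{l,T}b_{l,T},\qquad A_S=\prod_{T\supseteq S}a_{2,T},\qquad B_S=\prod_{T\supseteq S}b_{1,T}.$$
Let $\gamma_S$ be the product of $\min_{l\in S}y_{l,i}$ over the objectives $i=(T,\cdot)$ with $T\not\supseteq S$, so that $\gamma_\emptyset=1$. The boxes indexed by $S\cup\{l\}$ intersect in volume $\gamma_SX_{l,S}$. Those indexed by $S\cup\{1,2\}$ intersect in volume $\gamma_SA_SB_S$. Inclusion–exclusion gives
$$F=F_{\mathcal I}+\sum_{S\in\mathcal T}(-1)^{|S|}\gamma_S\psi_S,\qquad\psi_S=X_{1,S}+X_{2,S}-A_SB_S,\tag{7}$$
where $F_{\mathcal I}$ and the $\gamma_S$ depend only on the points in $\mathcal I$.

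Since $E$ is invertible, $(X_1,B)$ are coordinates for point 1 and $(X_2,A)$ are coordinates for point 2. For odd $K$ they are subject to
$$\sum_S(-1)^{|S|}\log B_S=0,\qquad\sum_S(-1)^{|S|}\log(X_{2,S}/A_S)=0.\tag{8}$$

For odd $K$, we also choose the base configuration so that
$$\Delta=\sum_S\frac{(-1)^{|S|}}{\gamma_S}\Big(\frac1{X_{2,S}}-\frac1{A_SB_S}\Big)\ne0.$$
To see that this is possible, regard $\Delta$ as a polynomial in the variables $1/b_{1,T}$, $T\neq\emptyset$. The monomial $1/B_{\{3\}}$ has coefficient $1/(\gamma_{\{3\}}A_{\{3\}})$, unless $\mathcal T=\{\emptyset,\{3\}\}$. In that case the coefficient is $1/(\gamma_{\{3\}}A_{\{3\}})-1/A_\emptyset$, which is positive because $\gamma_{\{3\}}<a_{2,\emptyset}$. So a generic choice works.

**Step 2: the coupling of points 1 and 2.** Let $g_l=\nabla_lF$ at the base configuration, $V_l=g_l^\perp$, and $V_{\mathcal I}=\bigoplus_{l\in\mathcal I}V_l$. Let $H_{lm}:V_m\to V_l$ be the blocks of the Hessian of $F$ restricted to these spaces. Mixed derivatives between different points may be computed in separate coordinates for each point. So (7) gives
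$$\langle v_2,H_{21}v_1\rangle=-\sum_S(-1)^{|S|}\gamma_S\,dA_S(v_2)\,dB_S(v_1),$$
$$H_{\mathcal Il}\,v_l=\sum_{S\ne\emptyset}(-1)^{|S|}d\psi_S(v_l)\,\nabla\gamma_S\qquad(l=1,2),$$
where $\nabla\gamma_S$ is the gradient within $V_{\mathcal I}$.

These gradients are linearly independent. Indeed, multiply coordinate $(T,a)$ of every point in $\mathcal I\setminus T$ by $e^{\theta_T}$. This changes $\log\gamma_S$ by
$$(E\theta)_\emptyset-(E\theta)_S,\tag{9}$$
and these changes can be prescribed arbitrarily for $S\ne\emptyset$. Coordinate $(\{l\},a)$ of point $l$ affects no $\gamma_S$, so it can be adjusted to keep the motion in $V_l$.

Let $W_1=\ker H_{21}$ and $W_2=\ker H_{12}$, which have equal dimension. We claim that $\Psi=(d\psi_S)_{S\ne\emptyset}$ maps each $W_l$ isomorphically onto $\mathbb R^{|\mathcal T|-1}$.

First, $dA$ maps $V_2$ onto $\mathbb R^{\mathcal T}$. For even $K$, adjust $dX_{2,\emptyset}$ to stay in $V_2$. For odd $K$, the vector $dX_2$ must satisfy two linear equations, with coefficients $(-1)^{|S|}\gamma_S$ and $(-1)^{|S|}/X_{2,S}$. They are independent, because the volume $\gamma_SX_{2,S}$ is smaller for $S=\{3\}$ than for $S=\emptyset$. It follows that
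$$W_1=\Big\{dB=0,\ \sum_S(-1)^{|S|}\gamma_S\,dX_{1,S}=0\Big\},$$
and the claim holds for $W_1$.

For $W_2$ it now suffices to prove injectivity. Suppose $v\in W_2$ and $\Psi v=0$. Since $v\in V_2$, also $d\psi_\emptyset(v)=0$. Thus $dX_{2,S}(v)=B_S\,dA_S(v)$ for every $S$.

- For even $K$, $dB$ maps $V_1$ onto $\mathbb R^{\mathcal T}$, as one sees by adjusting $dX_{1,\emptyset}$. Hence $dA(v)=0$ and $v=0$.
- For odd $K$, the image of $dB$ is the hyperplane given by the first constraint in (8). Hence $\gamma_S\,dA_S(v)=\kappa/B_S$ for some constant $\kappa$. The second constraint in (8) becomes $\kappa\Delta=0$, so again $v=0$.

This proves the claim. Together with the independence of the $\nabla\gamma_S$, it shows that the form
$$\langle H_{\mathcal I2}v_2,\,H_{\mathcal I1}v_1\rangle\quad\text{is nondegenerate on }W_2\times W_1.\tag{10}$$

**Step 3: making the family exactly flat.** For $l\ge2$ and $\zeta_l\in V_l$, put
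$$\tilde y_l(\zeta_l)=y_l^0+\zeta_l-\frac{\|\zeta_l\|^2}{2\tau}\frac{g_l}{\|g_l\|^2}.$$
Let $\tilde F(y_1,\zeta)=F(y_1,\tilde y_2(\zeta_2),\dots,\tilde y_{M_0}(\zeta_{M_0}))$. At $(y^0_1,0)$, its gradient in $\zeta$ vanishes. Its Hessian in $\zeta$ is $H'-\mathrm{Id}/\tau$, where $H'=(H_{lm})_{l,m\ge2}$, and this is negative definite for small $\tau>0$. The implicit function theorem gives smooth functions $\zeta(y_1)$ and $\Phi(y_1)=\tilde F(y_1,\zeta(y_1))$ such that, locally,
$$\tilde F(y_1,\zeta)\le\Phi(y_1)-c\|\zeta-\zeta(y_1)\|^2.\tag{11}$$

Let $F^0=\Phi(y_1^0)$. Since $\nabla\Phi(y_1^0)=g_1$, the level set $\Sigma=\{\Phi=F^0\}$ is a hypersurface with tangent space $V_1$. On this space $d\zeta=(\mathrm{Id}/\tau-H')^{-1}(H_{l1})_{l\ge2}$, so
$$\tau^{-1}d\zeta_2=H_{21}+\tau\,(H_{22}H_{21}+H_{2\mathcal I}H_{\mathcal I1})+O(\tau^2).$$
Write this map in blocks for $V_l=W_l^\perp\oplus W_l$. The term $H_{21}$ is invertible from $W_1^\perp$ to $W_2^\perp$ and vanishes in the other blocks. By (10), the block from $W_1$ to $W_2$ is $\tau$ times an invertible map, plus $O(\tau^2)$. The determinant is therefore $c'\tau^{|\mathcal T|-1}+O(\tau^{|\mathcal T|})$ with $c'\ne0$.

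Fix a small $\tau$. Then $t=\zeta_2(y_1)$ is a local coordinate on $\Sigma$, which defines $y_1(t)$. For $l\ge2$, put $y_l(t)=\tilde y_l(\zeta_l(y_1(t)))$. The lemma follows from (11). ∎

### B.5 Lower Bound for Scalarization Queries

**Lemma B.2 (Hidden pairs).** *Fix $g$ groups, each of $n$ pairs of points, with all points distinct. Independently in each group, let $Y$ contain both points of one uniformly chosen pair, and one uniformly chosen point of every other pair. The set $Y$ may also contain finitely many other fixed points. Under a fixed tie-breaking rule, with probability at least $4/5$, an algorithm making at most $gn/800$ queries receives the complete pair in at most $g/2$ groups.*

*Proof.* To answer a query, scan all potential points in decreasing order of $s$ and return the first that lies in $Y$. Whenever the scan meets a point of a pair, *open* that pair by revealing its state.

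Given the past, a scanned point of an unopened pair lies in $Y$ with probability at least $1/2$. Each query therefore opens at most two new pairs in expectation. So the expected number of groups with more than $n/20$ opened pairs is at most $g/20$.

Until it is opened, the complete pair of a group is uniform among the group's unopened pairs. It is therefore among the first $\lfloor n/20\rfloor$ opened with probability at most $1/20$. Hence at most $g/10$ complete pairs are opened in expectation, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.1.* Objectives identically equal to $1$ change nothing, so we may assume $K=k$. Then $M\ge M_0$. All constants below depend only on $K$.

**Layout.** Let $n_m=\binom{m+K-2}{K-1}$, with $n_0=0$. Choose the least $m\ge1$ with $n_{m-1}+M_0n_m\ge M$, and write
$$M-n_{m-1}=gM_0+r,\qquad0\le r<M_0.$$
Minimality gives $n_{m-1}<M/M_0$ and $g\ge1$. Consequently $g\ge M/(4M_0)$ and $m^{K-1}\le CM$.

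Consider the cubes $(j+[0,1]^K)/m$ for $j\in\mathbb Z_{\ge0}^K$, and write $|j|=\sum_ij_i$. Put into $Y$ the $n_{m-1}$ *floor points* $(j+\mathbf 1)/m$ with $|j|=m-2$. They dominate all cubes with $|j|\le m-2$. Given the floor, the $n_m$ cubes with $|j|=m-1$ contribute to the hypervolume independently of one another.

In $g$ of these cubes, place a scaled copy of the following gadget. Take $t_1,\dots,t_n\in U$ at mutual distance at least $h=c\,n^{-1/(K-1)}$. Include all points $y_l(t_i)$ with $l\ge3$. Treat the pairs $\{y_1(t_i),y_2(t_i)\}$ as one group in Lemma B.2; these points are distinct by Lemma B.1. If $r>0$, one more cube is available, and there we place the scaled points $y_1(0),\dots,y_r(0)$.

The set $Y$ now consists of exactly $M$ *clusters*: one for each floor point, and one for each label $l$ in each cube used. After shrinking $U$, there is $\beta>0$ with two properties.

1. Each cluster has a region of volume $\beta m^{-K}$ that is dominated by each of its points and by no point of another cluster. Take a small cube just below its corner. For floor points this works because $K\ge2$ and the gadgets lie in the interiors of their cubes.
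2. In a set that meets every cluster, deleting all but one point of a cluster costs at most $\beta m^{-K}/2$.

**Regret.** Suppose the output $A$ misses $e$ clusters. Then at most $e$ clusters contain more than one of its points. Add a point from each missed cluster and delete all surplus points. The resulting set $A'$ has one point per cluster, and
$$\mathrm{HV}(A')\ge\mathrm{HV}(A)+e\beta m^{-K}/2.$$

The set $Y$ contains an $M$-set attaining $F^0$ in every gadget. Relative to that set, $A'$ loses at least $c\,h^2m^{-K}$ in each gadget whose complete pair it lacks, by Lemma B.1. At most $e$ complete pairs lie in $A'$ but not in $A$. After decreasing $c$, the regret of $A$ is therefore at least $c\,h^2m^{-K}$ times the number of complete pairs that $A$ lacks.

By Lemma B.2, an algorithm with at most $gn/800$ queries has, with probability at least $4/5$, regret at least
$$c\,h^2m^{-K}g/2\ \ge\ c'\,(Mn^2)^{-1/(K-1)}.$$
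Take the largest $n$ for which the right side exceeds $\epsilon$. In the stated range of $\epsilon$, this gives $n\ge1$ and $n\ge c''M^{-1/2}\epsilon^{-(K-1)/2}$. Since $g\ge M/(4M_0)$, the theorem follows. ∎

**Remark B.3.** We have $Q(K,2,0.04)\ge2^{\Omega(K)}$. It suffices to treat even $K$. A random choice gives $2^{\Omega(K)}$ subsets of $\{1,\dots,K\}$ of size $K/2$ whose pairwise intersections have size between $K/8$ and $3K/8$. Let $y(I)$ equal $2^{-2/K}$ on $I$ and $1$ elsewhere. A pair $\{y(I),y(I^c)\}$ has hypervolume $3/4$. Any other two of these points have hypervolume at most $1-2^{-7/4}<0.71$. Now apply Lemma B.2 with $g=1$.

### B.6 Lower Bound for Concave Problems

*Proof of Theorem 5.2.* Again we may assume $K=k$, so $M\le K\le2^{M-1}$. We use objective values near $1$; halving them at the end affects only constants.

**Step 1: the base configuration.** Let $\mathcal T$ consist of the first $K$ subsets of $\{2,\dots,M\}$ in order of size, and create one objective for each $T\in\mathcal T$. Choose numbers $\rho_{l,T}$ without ties, such that for $l\ge2$ we have $\rho_{l,T}>\rho_{1,T}$ exactly when $l\in T$. Put
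$$y_l^0=\mathbf 1+L\rho_l$$
for small $L>0$. Point $l$ ranks first in objective $o(l)$, where $o(1)=\emptyset$ and $o(l)=\{l\}$ for $l\geq2$.

On configurations ranked like $\rho$, the hypervolume is the polynomial
$$F=X_\emptyset+\sum_{\emptyset\ne S\in\mathcal T}(-1)^{|S|}\gamma_S\,(X_S-\mu_S).$$
Here $X_S=\prod_{T\supseteq S}y_{1,T}$. The factors $\mu_S$ and $\gamma_S$ multiply the coordinate of the lowest-ranked member of $S$ over the objectives $T\supseteq S$ and $T\not\supseteq S$, respectively. This polynomial also makes sense at $L=0$. There, $\partial F/\partial y_{l,T}$ equals $1$ if $l$ ranks first in $T$, and $0$ otherwise.

Let $\zeta_1$ be a displacement of point 1 in the objectives $T\ne\emptyset$. For $l\ge2$, let $\zeta_l$ be a displacement of point $l$ in the objectives $T\not\ni l$, and write $\zeta'=(\zeta_2,\dots,\zeta_M)$. The variable $\zeta'$ enters only the factors $\gamma_S$. At $L=0$ we have $X_S=\mu_S=1$, so the Hessian of $F$ in $(\zeta_1,\zeta')$ has the form
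$$\begin{pmatrix}H&J\\J^\top&0\end{pmatrix},\qquad J=\sum_{S\ne\emptyset}(-1)^{|S|}\nabla X_S\,\nabla\gamma_S^\top .$$
The vectors $\nabla X_S$ form a unitriangular matrix. The vectors $\nabla\gamma_S$ are independent, by the computation (9). Hence $J$ has full row rank $K-1$, and we can fix $\tau>0$ with $H+JJ^\top/\tau\succ0$.

**Step 2: concave patches.** Write $\omega_l(\zeta_l)=\zeta_l+\phi_l(\zeta_l)\,e_{o(l)}$. For $l\ge2$, take
$$\phi_l(\zeta_l)=-b_l\cdot\zeta_l-\tfrac\tau2\|\zeta_l\|^2,\qquad b_l=\frac{\nabla_{\zeta_l}F}{\partial F/\partial y_{l,o(l)}}\Big|_{y^0}=O(L).$$
Consider
$$F\big(y_1^0+\zeta_1+\theta e_{o(1)},\ y_2^0+\omega_2(\zeta_2),\dots,y_M^0+\omega_M(\zeta_M)\big).$$
At the origin it is stationary in $\zeta'$, with Hessian $-\tau\,\mathrm{Id}+O(L)$. Let $\Phi(\theta,\zeta_1)$ be its local maximum over $\zeta'$. At the origin and for $L=0$,
$$\partial_\theta\Phi=1,\qquad\nabla_{\zeta_1}\Phi=0,\qquad\nabla^2_{\zeta_1}\Phi=H+JJ^\top/\tau\succ0.$$

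Put $F^0=F(y^0)$, and define $\phi_1$ by $\Phi(\phi_1(\zeta_1),\zeta_1)=F^0$. By continuity, for all small $L$, the function $\phi_1$ is strongly concave near $0$, with $\phi_1(0)=0$. Moreover, for all small $\zeta$,
$$F\big((y_l^0+\omega_l(\zeta_l))_l\big)\le F^0,\tag{12}$$
with equality along a smooth map $\zeta'=\zeta'(\zeta_1)$ that satisfies $\zeta'(0)=0$.

**Step 3: a concave problem with optimum $F^0$.** Choose $0<\delta\le L^2$ so small that, for $\|\zeta_l\|_\infty\le\delta$, inequality (12) holds, $\phi_1$ is strongly concave, and every $\phi_l$ is $1$-Lipschitz. Define
$$\mathcal X=\Big\{(\lambda,\zeta):\lambda\ge0,\ \textstyle\sum_l\lambda_l=1,\ \|\zeta_l\|_\infty\le\delta\lambda_l\Big\},\qquad\mathbf f(\lambda,\zeta)=\sum_l\big(\lambda_ly_l^0+\omega_l(\zeta_l)\big).$$
Every objective is concave. The polytope $\mathcal X$ has dimension below $MK$, and dummy variables raise this to $d$.

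We claim that, for small $L$, any $M$ solutions $x^m=(\lambda^m,\zeta^m)$ have hypervolume at most $F^0$. Let $\Lambda$ be the matrix with rows $\lambda^m$. By inclusion–exclusion, their hypervolume is
$$1+L\,\Gamma(\Lambda)+O(L^2),\qquad\Gamma(\Lambda)=\sum_T\max_m(\Lambda\rho)_{m,T}.$$
We have $\Gamma(\Lambda)\le\Gamma(\mathrm{Id})$. The objectives $o(l)$ show that equality holds only for permutation matrices.

Fix a neighborhood of the identity, independent of $L$, on whose closure $\Lambda\rho$ is strictly ranked like $\rho$. If no row permutation of $\Lambda$ lies in it, compactness bounds the hypervolume by $F^0-cL+O(L^2)<F^0$.

Otherwise, reorder the solutions so that $\Lambda$ lies in this neighborhood. Their hypervolume is then given by $F$. Write
$$\mathbf f(x^m)=y_m^0+\omega_m(\zeta^m_m)+r_m,\qquad r_m=\sum_{l\ne m}\lambda_l^m\big[L(\rho_l-\rho_m)+O(L^2)\big].$$
At any configuration within $O(L)$ of the all-ones configuration, $\nabla_mF$ equals the indicator of the objectives in which $m$ ranks first, up to $O(L)$. There is at least one such objective, and $\rho_l-\rho_m$ is negative in each of them. Hence
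$$\nabla_mF\cdot r_m\le\sum_{l\ne m}\lambda_l^m\big(-cL+O(L^2)\big)\le0.$$
By the mean value theorem, deleting all $r_m$ does not decrease $F$. Inequality (12) now proves the claim. Fix $L$ and $\delta$.

**Step 4: hiding a bump.** Let $\varphi\ge0$ be smooth and supported in the unit ball, with $\varphi(0)=1$. For small $h$, choose $n\ge c\,h^{-(K-1)}$ disjoint balls of radius $h$, with centres $\xi_i$, inside a fixed neighborhood of $0$ on which $\|\zeta_1\|_\infty\le\delta$ and $\|\zeta'(\zeta_1)\|_\infty\le\delta$. Obtain $\mathbf f^i$ from $\mathbf f$ by adding
$$c_0h^2\varphi\big((\zeta_1-\xi_i)/h\big)$$
to objective $o(1)$. Since $\phi_1$ is strongly concave, $\mathbf f^i$ is concave for a small constant $c_0$.

Take the $M$ solutions with $\lambda=e_l$ that attain equality in (12) at $\zeta_1=\xi_i$. Under $\mathbf f^i$ they have hypervolume at least $F^0+c_0h^2/2$. By Step 3, any $M$ solutions whose $\zeta_1$ components avoid ball $i$ have hypervolume at most $F^0$.

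Run an algorithm with $N$ evaluations on $\mathbf f$, with its randomness fixed. Its evaluations and outputs meet at most $N+M$ balls. For every other $i$, it behaves identically on $\mathbf f^i$ and has regret at least $c_0h^2/2$. Choose $h$ to be a large enough constant multiple of $\sqrt\epsilon$. Averaging over $i$ and over the algorithm's randomness, success with probability $2/3$ requires $N+M\ge2n/3$. Hence $N=\Omega(\epsilon^{-(K-1)/2})$. ∎
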